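# A Margin–Dimension Staircase for Hierarchical Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many dimensions a normed space needs to hold a depth-$R$, $m$-ary hierarchy in its unit ball, with every subtree cut off by a hyperplane of margin $\gamma$. Volume gives the lower bound $\Omega(R\log m)$. We show that this is not the right order for any constant margin. If $\frac1{t+1}<\gamma<\frac1t$ for an integer $t\ge1$, then $O(R^{1+1/t}\log m)$ dimensions suffice in $\ell_\infty$. Up to a logarithmic factor, every unconditional norm needs this many, and every norm needs $R^{1+1/(2t)}\log m$. Consequently, the best margin over all norms in dimension $\kappa R\log m$ is $\Theta(\log\kappa/\log R)$ for $\log^3R\le\kappa\le R$. The same bounds apply to the approximate rank of the ancestor matrix, for which the standard estimates are $\Omega(R)$ and $O(R^2)$.

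## 1 Introduction

A representation of a taxonomy is useful when a simple readout can tell whether an item belongs to a category. Rawal and Vishwanath (2026) describe two obstacles to building one in a flat space. The first is volumetric: in a bounded Euclidean ball, some hierarchical cut needs Lipschitz constant $\exp(\Omega(R\log m/k))$ in dimension $k$. The second concerns rank: approximating the tree-Haar contrasts on $N=m^R$ leaves in $\ell_2$ takes $\Omega(N)$ linear features.

These obstacles leave a wide gap. The volumetric bound says nothing once $k\gtrsim R\log m$. The rank bound does not apply to constant error at each leaf, for which $O(R^2\log m)$ random features suffice (Guo et al., 2019; You et al., 2025). We ask where the truth lies between $R$ and $R^2$. We keep bounded features and Lipschitz linear readouts, and allow any norm.

**Contributions.** The exponent depends on the margin. For fixed $m$, and ignoring a factor $\log R$:

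| Margin | Least dimension, unconditional norms | Lower bound, every norm |
|---|---|---|
| $1/2<\gamma<1$ | $R^2$ | $R^{3/2}$ |
| $1/3<\gamma<1/2$ | $R^{3/2}$ | $R^{5/4}$ |
| $1/(t+1)<\gamma<1/t$ | $R^{1+1/t}$ | $R^{1+1/(2t)}$ |

- **Dimension lower bound:** for linear readouts, we improve the volumetric bound by a power of $R$ in every norm and at every constant margin.
- **Achievability and optimality:** a construction in $\ell_\infty$ attains the middle column, so its exponent jumps at each of $\gamma=1/2,1/3,\dots$. The construction's margin is within a constant factor of the best possible in any norm.
- **Low-rank expressivity:** the per-leaf approximate rank of the subtree indicators is superlinear in $R$ for every fixed error $\varepsilon<1/2$, and subquadratic for every $\varepsilon>1/4$.

**Organization.** Section 2 gives the model. Section 3 proves the lower bounds and Section 4 the construction. Section 5 treats approximate rank, and Section 6 discusses earlier work. The appendices prove two supporting lemmas.

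## 2 Model and Setup

Let $T_{m,R}$ be the complete $m$-ary tree of depth $R$, with $m\ge2$. Nodes are words over $[m]$, the leaves are $L=[m]^R$, and $L_v$ is the set of leaves below $v$. A node counts as its own descendant. An *antichain* is a set of nodes with pairwise disjoint subtrees. Logarithms are natural, and $c,C$ denote positive absolute constants.

**Definition 1 (Representation with margin).** Let $X=(\mathbb R^k,\|\cdot\|)$ and $0<\gamma\le1$. A *margin-$\gamma$ representation* of $T_{m,R}$ in $X$ is a map $\phi$ from $L$ to the unit ball with the following property. Each non-root node $v$ has a linear functional $w_v$ of dual norm at most $1$ and a threshold $\theta_v$ such that

$$
w_v(\phi(x))\ge\theta_v+2\gamma\quad(x\in L_v),\qquad
w_v(\phi(x))\le\theta_v\quad(x\notin L_v).
$$

Distinct leaves are then at distance at least $2\gamma$. Comparing volumes gives $k\ge R\log m/\log(1+1/\gamma)$.

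The lower bounds use the following condition, for an integer $t\ge1$ and $\eta\in(0,1]$:

$$
w_v(\phi(x))>\theta_v-t(2\gamma-\eta)\qquad\text{for all }v,x.\tag{1}
$$

**If $\gamma>1/(t+1)$, then (1) holds automatically with $\eta=((t+1)\gamma-1)/t$.** Indeed, $\theta_v\le1-2\gamma$, so the right side is at most $-(t+1)\gamma<-1$.

**Definition 2 (Classes of norms).** A norm is *unconditional* if changing signs of coordinates preserves it. Such a norm is monotone in the absolute values of the coordinates. The *type-2 constant* $T_2(X)$ is the least $T$ such that $\mathbb E\|\sum_i g_ix_i\|^2\le T^2\sum_i\|x_i\|^2$ for all finite sequences $(x_i)$, where the $g_i$ are independent standard Gaussians.

All $\ell_p$ norms and their nested combinations are unconditional. The matrix operator norm has $T_2=O(\sqrt{\log k})$.

**Remark on the task.** Each readout separates a subtree from all other leaves. Likewise, the cuts and contrasts in the two lower bounds of Rawal and Vishwanath are defined on all leaves. Their sampling protocol only separates a child from its siblings, and our lower bounds do not concern that easier task.

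## 3 Dimension Lower Bound

The volumetric argument finds two leaves with nearly equal images. We instead find two *displacements*, in disjoint subtrees, that are nearly equal.

Suppose a displacement ends in the subtree of $v$ and raises the score $w_v$ by $2\gamma$. A copy of it elsewhere must end at a score of at most $\theta_v$. The copy therefore starts about $2\gamma$ below $\theta_v$, or lower. Joining that starting point to $v$ gives a displacement with a larger rise. Repeating this at $t$ scales contradicts (1).

To find copies, we need a potential whose decrease controls the number of distinguishable displacements.

**Definition 3 (Centering).** A *centering of cost $Q>0$ at scale $\eta$* assigns to each node a point $c(v)\in\operatorname{conv}\phi(L_v)$ and a number $\Psi(v)\in[0,Q]$, subject to two conditions.

1. $\Psi$ does not increase from a node to its children.
2. For $\Delta>0$, let $\mathcal D_\Delta$ consist of the vectors $c(v)-c(p)$ for which $v,p$ have a common ancestor $z$ with $\Psi(z)-\Psi(v)\le\Delta$ and $\Psi(z)-\Psi(p)\le\Delta$. Every subset of $\mathcal D_\Delta$ with pairwise distances greater than $\eta$ has at most $2e^\Delta$ elements.

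**Lemma 4 (Multiscale collision).** If $R\ge(10t)^t$ and a representation satisfies (1), then every centering at scale $\eta$ has cost

$$
Q\ge\frac{R^{1+1/t}\log m}{16t}.
$$

*Proof.* Suppose $Q$ is smaller. For $0\le i\le t$, put

$$
b=\lfloor R^{1/t}\rfloor,\qquad \ell_i=b^i,\qquad
\beta=\frac{2Q}{R},\qquad \beta_i=\Big(2-\frac it\Big)\beta.
$$

Since $R^{1/t}\ge10t$, we have $b/(2t)-2\ge R^{1/t}/(4t)$. Hence $(b/(2t)-2)\log m>2\beta$, and

$$
m^{(b/(2t)-1)\ell}>2e^{2\beta\ell}\qquad(\ell\ge1).\tag{2}
$$

Call a node $z$ *$i$-flat* if its depth is at most $R-\ell_i$ and $\Psi(z)-\Psi(v)\le\beta_i\ell_i$ for every descendant $v$ within $\ell_i$ levels. If a node of such depth is not $i$-flat, monotonicity gives a violating descendant exactly $\ell_i$ levels down.

**A $t$-flat node exists.** Otherwise we could make $\lfloor R/\ell_t\rfloor\ge R/(2\ell_t)$ successive jumps from the root, each lowering $\Psi$ by more than $\beta\ell_t$. The total decrease would exceed $Q$.

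**Flat nodes have many flat descendants.** Let $u$ be $(i+1)$-flat, and write $\ell=\ell_i$ and $\ell'=\ell_{i+1}$. Mark the $i$-flat descendants of $u$ that are at most $\ell'-\ell$ levels below it. Let $a(z)$ be the largest size of an antichain of marked nodes in the subtree of $z$. We claim that

$$
a(u)\ge m^{(b/(2t)-1)\ell}.\tag{3}
$$

Walk down from $u$, continuing while the current node is at most $\ell'-\ell$ levels below $u$:

- At an unmarked node, *jump* $\ell$ levels so that $\Psi$ falls by more than $\beta_i\ell$.
- At a marked node, *step* to a child with the least value of $a$.

Jumps do not increase $a$. Each step divides $a$ by at least $m$, because antichains below different children can be combined.

Say there are $h$ jumps and $q$ steps. The walk ends between $\ell'-\ell+1$ and $\ell'$ levels below $u$. Flatness of $u$ gives $h\beta_i\ell\le\beta_{i+1}\ell'$, so

$$
q\ge\ell'-\ell+1-h\ell
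\ge\Big(1-\frac{\beta_{i+1}}{\beta_i}\Big)\ell'-\ell+1
\ge\Big(\frac b{2t}-1\Big)\ell+1.
$$

The last step starts at a marked node, where $a\ge1$. Thus $a(u)\ge m^{q-1}$, which proves (3).

**Each scale lowers a score.** We prove by induction that every $i$-flat node has proper descendants $v,p$, within $\ell_i$ levels, such that

$$
w_v(c(p))\le\theta_v-i(2\gamma-\eta).\tag{4}
$$

For $i=0$, take two distinct children.

Now let $u$ be $(i+1)$-flat. Take the antichain from (3), and choose a pair satisfying (4) below each of its nodes. The resulting displacements all lie in $\mathcal D_{2\beta\ell_i}$. By (2), two different nodes of the antichain have pairs $(v,p)$ and $(v',p')$ for which

$$
D=c(v)-c(p),\qquad D'=c(v')-c(p'),\qquad \|D-D'\|\le\eta.
$$

By convexity, $w_v(c(v))\ge\theta_v+2\gamma$. So (4) gives $w_v(D)\ge2\gamma+i(2\gamma-\eta)$. The sets $L_v$ and $L_{v'}$ are disjoint, so $w_v(c(v'))\le\theta_v$. Therefore

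$$
w_v(c(p'))=w_v(c(v'))-w_v(D')
\le\theta_v-w_v(D)+\eta
\le\theta_v-(i+1)(2\gamma-\eta).
$$

Both $v$ and $p'$ are within $\ell_{i+1}$ levels of $u$, which completes the induction.

At a $t$-flat node, (4) contradicts (1), since $c(p)$ is a convex combination of leaf images. ∎

It remains to construct cheap centerings.

**Lemma 5 (Two centerings).** Let $\phi$ map $L$ into the unit ball of $X$, and let $0<\eta\le1$.

1. Fix any Euclidean structure on $\mathbb R^k$, with standard Gaussian vector $g$, and put $M=\mathbb E\|g\|$. If $\phi(L)$ lies in a Euclidean ball of radius $B$, there is a centering at scale $\eta$ of cost $32B^2M^2/\eta^2$.
2. If $X$ is unconditional, there is a centering at scale $\eta$ of cost $Ck\eta^{-2}\log(2k/\eta)$.

The proof is in Appendix A. For a general norm, we first pass to a set of leaves with small Euclidean radius. The next lemma, proved in Appendix B, shows that enough of the tree survives.

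**Lemma 6 (Large leaf sets contain large trees).** Given a representation of $T_{m,R}$ and a set $S$ of at least $m^{5R/6}$ leaves, there is a representation of $T_{\lceil\sqrt m\rceil,\lceil R/12\rceil}$ with the same margin that uses only points of $\phi(S)$ and original pairs $(w_v,\theta_v)$.

**Theorem 7 (Dimension lower bounds).** Let $R\ge12(10t)^t$. Suppose $T_{m,R}$ has a representation satisfying (1) in a $k$-dimensional normed space $X$. Then:

1. For every norm, $\;k\log(2k)\ge c\,\eta\,t^{-1/2}R^{1+1/(2t)}\log m$.
2. For an unconditional norm, $\;k\log(2k/\eta)\ge c\,\eta^2t^{-1}R^{1+1/t}\log m$.
3. For every norm, $\;T_2(X)^2\,k\ge c\,\eta^2t^{-1}R^{1+1/t}\log m$.

*Proof.* **Item 1.** We use two classical results, both in Pisier (1989). Write $M=\mathbb E\|g\|$ and $M_*=\mathbb E\|g\|_*$, where $\|\cdot\|_*$ is the dual norm.

- The $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier: some Euclidean structure satisfies $MM_*\le Ck\log(2k)$.
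- Sudakov's inequality: for every $B>0$, the unit ball of $X$ is covered by at most $\exp(C_0M_*^2/B^2)$ Euclidean balls of radius $B$, with $C_0$ absolute.

Use this Euclidean structure and take $B^2=6C_0M_*^2/(R\log m)$. There are at most $m^{R/6}$ balls, so one contains the images of at least $m^{5R/6}$ leaves. Lemma 6 gives a representation of the smaller tree inside that ball, and it still satisfies (1). Lemmas 4 and 5 now yield

$$
\frac{C(k\log 2k)^2}{\eta^2R\log m}
\ge\frac{32B^2M^2}{\eta^2}
\ge\frac{(R/12)^{1+1/t}\log m}{32t}.
$$

Rearrange and take square roots.

**Item 2.** Combine Lemma 4 with the second part of Lemma 5.

**Item 3.** Take the ellipsoid of least volume containing the unit ball of $X$ as the Euclidean unit ball, so that $B=1$. John's theorem gives contact points $u_i$ with $\|u_i\|=1$ and weights $\lambda_i>0$ satisfying $\sum_i\lambda_iu_iu_i^\top=I$ and $\sum_i\lambda_i=k$. The vector $\sum_i\sqrt{\lambda_i}\,g_iu_i$ is standard Gaussian, so $M^2\le T_2(X)^2k$. Apply Lemmas 4 and 5. ∎

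## 4 Achievability and Optimality

Testing $x\in L_v$ means testing whether $v$ is a prefix of $x$. We split each prefix into at most $t$ blocks and average their equality tests. This divides the margin by $t$, but lets different depths share blocks.

**Theorem 8 (Construction in $\ell_\infty$).** For every integer $t\ge1$ and $\delta\in(0,1)$, the tree $T_{m,R}$ has a representation of margin $(1-\delta)/t$ in $\ell_\infty^k$, where

$$
k\le72\,\delta^{-2}\,t\,R^{1+1/t}\log m.
$$

All features are $\pm1$, and $w_v(\phi(x))=1$ for $x\in L_v$.

*Proof.* **Blocks.** Let $b=\lceil R^{1/t}\rceil$. For a depth $j\in[R]$, put $j_i=b^i\lfloor j/b^i\rfloor$ for $0\le i<t$, and $j_t=0$. The nonempty integer intervals $(j_{i+1},j_i]$ partition $[j]$. Call them the blocks of $j$.

A block with index $i$ is determined by $j_i$, a positive multiple of $b^i$. So there are at most $R/b^i$ such blocks over all $j$, each of length at most $b^{i+1}$. The total length of all distinct blocks is at most $tbR$.

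**Hashing.** For a block $I$ of length $\ell$, set $q=\lceil8/\delta\rceil$ and $n=\lceil2\ell\log m/\delta\rceil$. Choose independent uniformly random maps $h_{I,1},\dots,h_{I,n}:[m]^I\to[q]$. By the Chernoff bound, two distinct words collide under at least $\delta n$ maps with probability at most

$$
\big(e/(q\delta)\big)^{\delta n}\le e^{-\delta n}\le m^{-2\ell}.
$$

There are fewer than $m^{2\ell}$ pairs, so we can fix maps for which this never happens.

**Features and readouts.** Use one coordinate for each triple $(I,a,\sigma)$ with $a\in[n]$ and $\sigma\in[q]$. Set it to $+1$ in $\phi(x)$ if $h_{I,a}(x_I)=\sigma$, and to $-1$ otherwise. A block uses $qn\le36\delta^{-2}\ell\log m$ coordinates. Since $b\le2R^{1/t}$, the bound on $k$ follows.

For $v$ of depth $j$, let $w_v$ average the coordinates $(I,a,h_{I,a}(v_I))$, first over $a$ and then over the blocks of $j$. Then $\|w_v\|_1=1$, and the score is $1$ on $L_v$. If $x\notin L_v$, some block has $x_I\ne v_I$, and its average is at most $-1+2\delta$. The score is therefore at most $1-2(1-\delta)/t$. ∎

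**Corollary 9 (The staircase).** Fix $m$ and $\frac1{t+1}<\gamma<\frac1t$. The least dimension of a margin-$\gamma$ representation in an unconditional space lies between $\Omega(R^{1+1/t}/\log R)$ and $O(R^{1+1/t})$. Over all normed spaces, it lies between $\Omega(R^{1+1/(2t)}/\log R)$ and $O(R^{1+1/t})$.

*Proof.* Use Theorem 7 with $\eta=((t+1)\gamma-1)/t$ and Theorem 8 with $\delta=1-t\gamma$. ∎

The constants in both theorems depend only polynomially on $t$. We can therefore let $t$ grow with $R$, which gives a tight rate with no restriction on the norm.

**Corollary 10 (Optimal margin over all norms).** Fix $m$, let $R$ be sufficiently large, and let $k=\kappa R\log m$ with $\log^3R\le\kappa\le R$. The supremum $\gamma^*$ of margins attainable in $k$-dimensional normed spaces satisfies

$$
\frac16\,\frac{\log\kappa}{\log R}\le\gamma^*\le8\,\frac{\log\kappa}{\log R}.
$$

*Proof.* Put $\lambda=\log R/\log\kappa$, so $1\le\lambda\le\log R$.

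For the lower bound, apply Theorem 8 with $\delta=1/2$ and $t=\lceil2\lambda\rceil\le3\lambda$. The margin is at least $1/(6\lambda)$. The dimension is at most $864\sqrt\kappa\,(\log R)\,R\log m$, which is at most $k$ for large $R$.

For the upper bound, suppose a margin $\gamma\ge8/\lambda$ is attained. Then $\lambda\ge8$. Take $t=\lfloor\lambda/4\rfloor$. Since $(t+1)\gamma\ge2$, condition (1) holds with $\eta=1/t$. Also $R^{1/t}\ge\kappa^4\ge120t$, so item 1 of Theorem 7 applies and gives

$$
\kappa\log(2k)\ge c\,t^{-3/2}\kappa^2.
$$

Hence $\kappa=O(\log^{5/2}R)$, a contradiction for large $R$. ∎

## 5 Low-Rank Representations

Let $A_{v,x}=\mathbb I\{x\in L_v\}$, with rows indexed by non-root nodes. Its *approximate rank* $\operatorname{rank}_\varepsilon(A)$ is the least rank of a matrix within $\varepsilon$ of $A$ in every entry. This is the number of linear features needed to fit every subtree indicator to error $\varepsilon$ at every leaf.

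**Theorem 11 (Per-leaf approximation).** Fix $m$, an integer $t\ge1$, and $\frac{t-1}{2t}<\varepsilon<\frac{t}{2t+2}$. Then

$$
\Omega\!\left(\frac{R^{1+1/(2t)}}{\log R}\right)\le\operatorname{rank}_\varepsilon(A)\le O\!\left(R^{1+1/t}\right).
$$

*Proof.* **Upper bound.** Apply Theorem 8 with margin $\gamma=1-2\varepsilon<1/t$. Scores equal $1$ on $L_v$ and lie in $[-1,1-2\gamma]$ elsewhere. The map $s\mapsto(s+1)/2-\varepsilon$ sends these to $1-\varepsilon$ and $[-\varepsilon,\varepsilon]$. It increases the rank by at most one.

**Lower bound.** Let $\widetilde A$ be an $\varepsilon$-approximation of rank $k$. Factor $\widetilde A_{v,x}/2=w_v(\phi(x))$ with $\phi(L)$ spanning $\mathbb R^k$. Use the norm whose unit ball is $\operatorname{conv}(\pm\phi(L))$. Each $w_v$ has dual norm at most $1$, and we obtain a representation with $\theta_v=\varepsilon/2$ and $2\gamma=1/2-\varepsilon$.

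All scores are at least $\theta_v-\varepsilon$. Since $\varepsilon<t(1/2-\varepsilon)$, condition (1) holds for a constant $\eta>0$. Apply item 1 of Theorem 7. ∎

For $m=2$, the edge-cut labels of Rawal and Vishwanath are differences of two rows of $A$. Thus $O(\log^2N)$ features fit all of them to any fixed per-leaf error.

Conversely, keep only the leaves that turn left at every even-numbered step. On these leaves, the edge-cut labels at odd depths are the subtree indicators of a binary tree of depth $\lceil R/2\rceil$. So any fixed per-leaf error below $1/4$ requires $\Omega(\log^{3/2}N/\log\log N)$ features.

## 6 Discussion

### 6.1 Related Work

**Representations of hierarchies.** The question comes from the volumetric and rank bounds of Rawal and Vishwanath (2026), though our proofs do not use their theorems. The closest upper bound is $O(R^2\log m)$, from You et al. (2025, Theorem 3.1) and the multilabel construction of Guo et al. (2019). It corresponds to our case $t=1$. Without a margin requirement, two dimensions suffice, by placing the leaves in order on a circle. See Gokhale et al. (2026) for further compact representations of hierarchies.

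**Euclidean margins.** Bangachev et al. (2026) study the tradeoff between dimension and Euclidean margin for retrieval. In our problem, a Euclidean margin cannot exceed $R^{-1/2}$ in any dimension (Appendix A.1). This is the familiar perceptron obstruction, and it is why constant margins require other norms.

**Approximate rank.** Klivans and Sherstov (2010) use approximate rank to limit learning by regression. Lower bounds from identity submatrices (Alon, 2009) give $\Omega(R)$ here, for fixed $m$ and $\varepsilon$. The standard bound by the squared factorization norm (Lee and Shraibman, 2009) cannot give more, since that norm is at most $\sqrt R$. We know of no earlier superlinear lower bound for this matrix.

**Tree codes.** Covering a prefix by coded blocks of several lengths is an idea from the tree codes of Evans, Klugerman and Schulman. Cohen, Schulman and Srivastava (2025) describe that construction and prove rate barriers for codes with a prescribed local decoding structure. Our lower bounds assume no block structure on the coordinates.

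**Convex geometry.** The packing estimate in Appendix A.1 is the dual Sudakov inequality of Pajor and Tomczak-Jaegermann, with Talagrand's proof (Ledoux and Talagrand, 1991, Section 3.3). Appendix A.2 borrows the product-maximizing vector from Lozanovskii's factorization and the optimality condition for log-optimal portfolios. The new step is Lemma 4, which turns such packing estimates into a margin-dependent exponent.

### 6.2 Summary

At constant margin, the dimension of a linear representation of a hierarchy exceeds the volumetric bound by a power of the depth. We determined that power for unconditional norms, and the best margin over all norms up to a constant factor. Two questions remain open: the exponent at the jump points $\gamma=1/t$, and whether any norm achieves an exponent below $1+1/t$ between the jumps.

## Appendix A Construction of the Centerings

This appendix proves the two parts of Lemma 5.

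### A.1 Circumcenters

Write $|\cdot|$ for the Euclidean norm. Let $c(v)$ and $r(v)$ be the center and radius of the smallest Euclidean ball containing $\phi(L_v)$. Set

$$
\Psi(v)=32M^2r(v)^2/\eta^2.
$$

This is nonincreasing down the tree and has the required range.

**Displacements are short.** The center of a smallest enclosing ball is a convex combination of the enclosed points on its boundary. Write $c(v)=\sum_x\lambda_x\phi(x)$ in this way. For an ancestor $z$ of $v$,

$$
r(z)^2\ge\sum_x\lambda_x|\phi(x)-c(z)|^2=r(v)^2+|c(v)-c(z)|^2.\tag{5}
$$

By the triangle inequality, every $D\in\mathcal D_\Delta$ satisfies $|D|^2\le\eta^2\Delta/(8M^2)$.

**Packing.** The set $U=\{y:\|y\|\le2M\}$ is symmetric, and $\Pr[g\in U]\ge1/2$ by Markov's inequality. For every $a\in\mathbb R^k$,

$$
\Pr[g\in a+U]
=e^{-|a|^2/2}\,\mathbb E\big[\mathbb I\{g\in U\}\cosh\langle a,g\rangle\big]
\ge\tfrac12e^{-|a|^2/2}.
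$$

Suppose $D_1,\dots,D_n\in\mathcal D_\Delta$ have pairwise $X$-distances greater than $\eta$. The sets $(4M/\eta)D_i+U$ are disjoint, and each has Gaussian measure at least $e^{-\Delta}/2$. Hence $n\le2e^\Delta$. ∎

If $X$ itself is Euclidean, the centers of two siblings are at least $2\gamma$ apart. By (5), every internal node then has a child at which $r^2$ falls by at least $\gamma^2$. This gives the bound $\gamma\le R^{-1/2}$ quoted in Section 6.1.

### A.2 Logarithmic Centers

**Lifting to nonnegative vectors.** In this subsection, $|y|$ is the coordinatewise absolute value. Give $\mathbb R^{2k}$ the unconditional norm $\nu(y,y')=\big\||y|+|y'|\big\|$. The map $\pi(y,y')=y-y'$ is a contraction into $X$. Let $\psi(x)=(\phi(x)^+,\phi(x)^-)$ list the positive and negative parts. Then $\psi(x)\ge0$, $\nu(\psi(x))\le1$ and $\pi\psi(x)=\phi(x)$.

**The potential.** Let $u$ maximize $\prod_i u_i$ over the nonnegative part of the $\nu$-unit ball. All its coordinates are positive. Define

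$$
F(v)=\max_{y\in\operatorname{conv}\psi(L_v)}\ \sum_{i=1}^{2k}\log(1+y_i/u_i).
$$

Let $y(v)$ be the maximizer, and set $c(v)=\pi y(v)$. The function $F$ is nonincreasing down the tree. Since $(y(v)+u)/2$ is in the unit ball, the choice of $u$ gives $0\le F(v)\le2k\log2$.

**Displacements are nearly sparse.** For $v$ below $z$, put $\rho_i=(y_i(v)+u_i)/(y_i(z)+u_i)$. Optimality of $y(z)$ in the direction of $y(v)$ gives $\sum_i(\rho_i-1)\le0$. Therefore

$$
\sum_i(\rho_i-1-\log\rho_i)\le F(z)-F(v).
$$

Let $\alpha=\eta/10$. Each summand is nonnegative, and is at least $\alpha^2/6$ when $|\rho_i-1|>\alpha$.

Now suppose $v,p$ lie below $z$, with $F(z)-F(v)\le f$ and $F(z)-F(p)\le f$. Put $E=y(v)-y(p)$. Outside a set of at most $s=\min\{2k,\lfloor12f/\alpha^2\rfloor\}$ coordinates,

$$
|E_i|\le2\alpha\,(y_i(z)+u_i).
$$

By monotonicity of $\nu$, the vector $E$ is within $4\alpha$ of its restriction to that set. The restriction has norm at most $2$.

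**Packing.** There are at most $(2k)^s$ coordinate subspaces of dimension $s$. In each, the ball of radius $2$ has an $\alpha$-net of size at most $(1+4/\alpha)^s$. All such vectors $E$ are therefore within $5\alpha=\eta/2$ of a fixed set of size at most

$$
\big(2k(1+4/\alpha)\big)^s\le e^{Kf},\qquad K=1200\,\eta^{-2}\log(82k/\eta).
$$

Two vectors assigned to the same net point have $\pi$-images at distance at most $\eta$. Thus $\Psi=KF$ defines a centering of cost $2Kk\log2\le Ck\eta^{-2}\log(2k/\eta)$. ∎

## Appendix B Regular Trees Inside Large Leaf Sets

This appendix proves Lemma 6. Fix $S\subseteq L$ and put $n=\lceil\sqrt m\rceil$. Call a node $z$ *$0$-rich* if $S\cap L_z\ne\emptyset$. For $d\ge1$, call it *$d$-rich* if some descendant of $z$ has $n$ children that are $(d-1)$-rich.

**A rich root gives a representation.** Suppose the root is $d$-rich, and unfold the definition. The selected children assign a node $\iota(v)$ of $T_{m,R}$ to each non-root node $v$ of $T_{n,d}$. For each leaf $x$ of $T_{n,d}$, choose $\sigma(x)\in S\cap L_{\iota(x)}$.

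Branches that separate in $T_{n,d}$ pass through distinct children of one node of $T_{m,R}$. Hence $\sigma(x)$ lies below $\iota(v)$ exactly when $x$ lies below $v$. The points $\phi(\sigma(x))$ and the pairs $(w_{\iota(v)},\theta_{\iota(v)})$ form a representation of $T_{n,d}$ with the same margin.

**Counting.** We claim that a node $z$ of height $h$ that is not $d$-rich satisfies

$$
|S\cap L_z|\le(n-\tfrac12)^h(2m)^{d-1}.
$$

This is immediate if $d=0$ or $h=0$. Otherwise no child is $d$-rich, and at most $n-1$ children are $(d-1)$-rich. Induction on $h$ bounds the count by

$$
(n-\tfrac12)^{h-1}\big[(n-1)(2m)^{d-1}+m(2m)^{d-2}\big]
=(n-\tfrac12)^h(2m)^{d-1}.
$$

Finally, $n-\frac12\le m^{2/3}$. For $m\le4$ the left side is $3/2$, and for $m\ge5$ it is at most $\sqrt m+\frac12\le m^{2/3}$. Take $d=\lceil R/12\rceil$. If the root were not $d$-rich, then $2m\le m^2$ would give

$$
|S|\le m^{2R/3+2(d-1)}<m^{5R/6},
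$$

contrary to the hypothesis. ∎
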